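# Optimal Complexity of Single Rejection with Independent Proposals for Exponential and Gamma Tilted Stable Distributions

Claude

*Autonomous unpublished manuscript*

We determine the smallest expected number of iterations of a rejection sampler whose proposal has independent coordinates. For every density on $\mathbb R^d$, it is the $d$th power of a packing constant. For positive, continuous, totally positive densities, the packing constant is the variational constant of longest increasing subsequences. When it is finite, the optimal proposals are the limiting marginals of a longest chain in a sample from the target.

We use these results to find how far the two-dimensional single rejection scheme of Qu, Dassios and Zhao can be improved, allowing arbitrary independent proposals in either of its two coordinate systems. For exponential tilted stable distributions, the optimal uniform complexity lies between $9/8$ and $2$, against the published bound $4.2154$, and we obtain the exact first-order behaviour of the optimum for fixed index and large tilting. For gamma tilted stable distributions, no choice of proposals has uniform complexity below $4$. The value $4$ is exact on the region where the index $\alpha$ and the power $\nu$ satisfy $\alpha\le 1/2$ and $\nu\ge\alpha+\alpha^2/(1-\alpha)^2$.

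CCS Concepts: • **Mathematics of computing** → *Random number generation*

Additional Key Words and Phrases: acceptance-rejection, lower bound, tempered stable distribution, total positivity, longest increasing subsequence

## 1 INTRODUCTION

Multiplying a positive stable density by $e^{-\lambda s}$ gives the **exponential tilted stable (ETS)** distribution [Hougaard 1986], and multiplying it by $s^\nu e^{-\lambda s}$ gives the **gamma tilted stable (GTS)** distribution [Barndorff-Nielsen and Shephard 2001]. These laws are used in survival analysis, Bayesian nonparametrics and finance. Their densities are awkward to evaluate, but they are marginals of elementary bivariate densities, and exact generators exploit this.

For the ETS family, Devroye [2009] obtained bounded complexity by double rejection, and Hofert [2011] compared and combined the available methods. Qu et al. [2021] introduced two-dimensional **single rejection (SR)**. Their scheme picks one of two coordinate systems, proposes a gamma variable and an independent angle, and applies one test. Its ETS complexity is at most $4.2154$, and later work such as González Cázares et al. [2023] relies on this bound. Its GTS complexity was left unanalysed.

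This article asks what the scheme could achieve with the best possible pair of proposal distributions. We first solve that problem for general targets (Theorems 3.1–3.3). For the ETS family, the best uniform complexity then turns out to lie in $[9/8,2]$ (Theorem 4.1). For fixed $\alpha$ and large $\lambda$, the optimum exceeds one by an asymptotically explicit multiple of $\lambda^{-\alpha/2}$ (Theorem 4.2). For the GTS family, the published algorithm has unbounded complexity, as does every choice of independent proposals confined to one of the two coordinate systems. With both systems available, the best uniform complexity is at least $4$, and it equals $4$ on the region stated in the abstract (Theorem 5.2).

Two lines of earlier work are close to ours. For $d=2$, the logarithm of the optimal complexity is the order-$\infty$ case of the Rényi dependence measure of Lapidoth and Pfister [2016]. They give an entropic dual for finite orders and finite alphabets, and Lemma 2.2 below is an elementary counterpart. The path functional in Theorem 3.2 was introduced by Deuschel and Zeitouni [1995]. For smooth densities bounded below on a square, they showed that it governs the length and location of longest increasing subsequences. Further developments include Calder et al. [2014], Dubach [2023], and Borga and Dubach [2026]. To our knowledge, the identity between these two quantities is new, as are the packing formula and the bounds for tilted stable laws.

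Section 2 fixes the setting and Section 3 proves the general results. Sections 4 and 5 treat the ETS and GTS families. Section 6 compares the bounds and lists what remains open.

## 2 PRELIMINARIES

### 2.1 ETS and GTS Distributions

Let $\alpha\in(0,1)$, $\lambda>0$ and $\nu\ge0$, and put

$$\beta=1-\alpha,\qquad r=\frac{\beta}{\alpha},\qquad \Lambda=\lambda^\alpha,\qquad B(u)=\frac{\sin^\alpha(\alpha u)\sin^\beta(\beta u)}{\sin u},\quad 0<u<\pi .$$

By Euler's product for the sine, $\ln(B(u)/B(0))$ is a power series in $u^2$ with positive coefficients and leading term $\alpha\beta u^2/2$. Hence $B$ is increasing and log-convex.

Let $U$ be uniform on $(0,\pi)$ and let $Z$ be an independent standard exponential variable. Then $S=B(U)^{1/\alpha}Z^{-r}$ has Laplace transform $e^{-v^\alpha}$ [Kanter 1975]. Its density satisfies $f_\alpha(s)\sim c_\alpha s^{-1-\alpha}$ at infinity, and $\mathbb E[S^{-\alpha m}]=\Gamma(1+m)/\Gamma(1+\alpha m)$ [Zolotarev 1986]. Therefore

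$$\frac1\pi\int_0^\pi B(u)^{-m}\,du=\frac{\Gamma(1+m)}{\Gamma(1+\alpha m)\Gamma(1+\beta m)},\qquad m\ge0. \tag{1}$$

Set $X=\lambda S$ and reweight the joint law by $X^\nu e^{-X}$. Under the new law $S$ is GTS, and it is ETS when $\nu=0$. The pairs $(Z,U)$ and $(X,U)$ have densities

$$f_Z(z,u)=\frac{M}{\pi}\,x^\nu e^{-x-z},\qquad f_X(x,u)=\frac{M}{\pi r}\,x^{\nu-1}z\,e^{-x-z}, \tag{2}$$

where the remaining variable is determined by

$$x^\alpha z^\beta=\Lambda B(u). \tag{3}$$

The normalising constant $M$ equals $e^\Lambda$ when $\nu=0$.

### 2.2 SR Scheme with Independent Proposals

For an integrable $f\ge0$ on $\mathbb R^d$, define

$$C(f)=\inf\Big\{c:\ f(y)\le c\prod_{j=1}^d g_j(y_j)\ \text{a.e., for some probability densities } g_1,\dots,g_d\Big\}.$$

If $f$ is a probability density, this is the least *complexity*, or expected number of iterations, of rejection from independent proposals. It is unchanged by smooth increasing changes of the individual variables. We write

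$$C_X=C(f_X),\qquad C_Z=C(f_Z),\qquad C_*=\min\{C_X,C_Z\}.$$

Every envelope of Qu et al. [2021] is a product in $(x,u)$ or in $(z,u)$, so $C_*$ is the limit of what a change of marginals can achieve. Draws from the $g_j$ are treated as free, which makes our lower bounds stronger. The bounds do not cover dependent proposals, other coordinates, or methods such as acceptance-complement [Devroye 2026].

**Lemma 2.1.** *If $f_n(y)\,dy\to f(y)\,dy$ vaguely, then $C(f)\le\liminf C(f_n)$. If $C(f)<\infty$, the infimum defining it is attained.*

*Proof.* Suppose $c=\liminf C(f_n)<\infty$. Along a subsequence, $f_n\le c_n\prod_j g_{n,j}$ with $c_n\to c$, and $g_{n,j}$ converges vaguely to a measure $G_j$ of mass at most one. Hence $f\,dy\le c\bigotimes_jG_j$. The absolutely continuous part of a product measure is the product of the absolutely continuous parts. Normalising these parts gives an envelope with constant at most $c$. For attainment, take $f_n=f$. □

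**Lemma 2.2.** *Let $w(i)$, $i=(i_1,\dots,i_d)$, be a finite nonnegative array in which no slice $\{i_j=k\}$ vanishes. There are $c>0$ and a probability array $\mu$, with positive marginals $p_1,\dots,p_d$, such that*

$$w(i)\le c\prod_jp_j(i_j)\quad\text{for all } i,\quad\text{with equality if }\mu(i)>0. \tag{4}$$

*Proof.* The function $\max_i w(i)/\prod_jp_j(i_j)$ of positive probability vectors tends to infinity at the boundary, so it has a minimum $c$. Equivalently, $\ln c$ is the minimum of $\sum_j\ln\sum_ke^{\phi_j(k)}$ under the linear constraints $\sum_j\phi_j(i_j)\ge\ln w(i)$ for $w(i)>0$. The Kuhn–Tucker multipliers $\mu(i)\ge0$ vanish on slack constraints and satisfy $p_j(k)=\sum_{i:\,i_j=k}\mu(i)$. □

## 3 OPTIMAL COMPLEXITY OF THE SR SCHEME

A *packing* is a finite family of Borel products $R_i=R_{i1}\times\dots\times R_{id}$ such that, for each $j$, the sets $R_{ij}$ are pairwise disjoint.

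**Theorem 3.1.** *For every integrable $f\ge0$ on $\mathbb R^d$,*

$$C(f)^{1/d}=\sup_{\text{packings}}\ \sum_i\Big(\int_{R_i}f\Big)^{1/d}. \tag{5}$$

*In particular, $C(\cdot)^{1/d}$ is subadditive. If $0<C(f)<\infty$, the optimal densities $g_1,\dots,g_d$ are unique.*

*Proof.* Call the supremum $L$. If $f\le c\prod_j g_j$, Hölder's inequality gives

$$\sum_i\Big(\int_{R_i}f\Big)^{1/d}\le c^{1/d}\prod_j\Big(\sum_i\int_{R_{ij}}g_j\Big)^{1/d}\le c^{1/d}.$$

For the converse, assume $f\neq0$ and divide a large cube $[-n,n]^d$ into cells of side $2^{-n}$. Apply Lemma 2.2 to the integrals $w(i)$ of $f$ over the cells, after deleting vanishing slices. Let $f_n$ be the function of cell averages, extended by zero. Then $C(f_n)\le c$.

Cut the $k$th interval of axis $j$ into $N$ equal pieces. Cut each piece in the proportions $\mu(i)/p_j(k)$, where $i$ runs over the indices with $i_j=k$, and let $R_{ij}$ be the union of the parts labelled $i$. This defines a packing.

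As $N\to\infty$, the indicator of $R_i$ converges weak-$*$ in $L^\infty$ to $\prod_j(\mu(i)/p_j(i_j))$ times the indicator of cell $i$. This is immediate when tested on boxes, and their indicators span a dense subspace of $L^1$. By (4),

$$\int_{R_i}f\ \longrightarrow\ w(i)\prod_j\frac{\mu(i)}{p_j(i_j)}=c\,\mu(i)^d .$$

Thus $L^d\ge c\ge C(f_n)$. Since $f_n\to f$ in $L^1$, Lemma 2.1 gives $L^d\ge C(f)$.

Finally, if $(g_j)$ and $(\tilde g_j)$ are both optimal, then $f\le C(f)\prod_j\sqrt{g_j\tilde g_j}$. Optimality forces $\int\sqrt{g_j\tilde g_j}=1$ for every $j$, so $g_j=\tilde g_j$ a.e. □

For a continuous $f$ on an open box $D$, possibly unbounded, define

$$J(f)=\sup_y\int_0^1\big(f(y(t))\,y_1'(t)\cdots y_d'(t)\big)^{1/d}\,dt .$$

The supremum is over piecewise $C^1$ paths in $D$ with nondecreasing coordinates. We call $f$ *totally positive* if $f(y\vee y')f(y\wedge y')\ge f(y)f(y')$ for all $y,y'\in D$. This is the MTP$_2$ property of Karlin and Rinott [1980].

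**Theorem 3.2.** *Let $f$ be positive, continuous and integrable on an open box. Then $C(f)\ge J(f)^d$. If $f$ is also totally positive, then*

$$C(f)=J(f)^d. \tag{6}$$

*Proof.* The half-open boxes spanned by consecutive points of a nondecreasing path form a packing. As the mesh shrinks, the sum in (5) tends to the path integral. This proves the inequality.

For the converse, fix $\varepsilon>0$ and a compact box $K\subset D$. Choose a grid on $K$ such that $\ln f$ varies by at most $\varepsilon$ on each cell. Let $w(i)$ be the volume of cell $i$ times the value of $f$ at its centre, and apply Lemma 2.2. Then $C(f\mathbf 1_K)\le e^\varepsilon c$.

The array $w(i)/(c\prod_jp_j(i_j))$ is totally positive and at most one. The set $E$ on which it equals one is therefore closed under $\vee$ and $\wedge$. We now use the classical uncrossing argument (see Lorentz [1953]). Among probability arrays on $E$ with marginals $p_j$, choose $\mu$ to maximise $\sum_i\mu(i)(i_1+\dots+i_d)^2$. If its support contained two incomparable points, moving equal mass from them to their meet and join would preserve the marginals and increase this sum. So the support is a chain.

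Cut the $k$th interval of axis $j$ into consecutive parts in the proportions $\mu(i)/p_j(k)$, $i_j=k$, following the order of the chain. We obtain boxes $R_i$, each inside cell $i$, such that the upper corner of one is the lower corner of the next. By (4), the numbers $m_i=|R_i|\min_{R_i}f$ satisfy $m_i\ge e^{-\varepsilon}c\,\mu(i)^d$. The path along the diagonals of the boxes gives

$$J(f)\ge\sum_im_i^{1/d}\ge\big(e^{-2\varepsilon}C(f\mathbf 1_K)\big)^{1/d}. \tag{7}$$

Let $\varepsilon\downarrow0$ and $K\uparrow D$, and apply Lemma 2.1. □

Both densities in (2) are totally positive. Indeed, the only nonseparable term of $\ln f_Z$ is $(\Lambda B(u))^{1/\alpha}\cdot(-z^{-r})$, which has a positive mixed derivative, and $\ln f_X$ is similar. Thus (6) gives $C_X$ and $C_Z$ for all $\alpha,\lambda,\nu$.

The optimal proposals also have a probabilistic description. The longest chain, in the coordinatewise order, among $n$ uniform points of $[0,1]^d$ has size $(c_d+o_P(1))n^{1/d}$ for a constant $c_d>0$ [Bollobás and Winkler 1988]. It is classical that $c_2=2$.

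**Theorem 3.3.** *Let $f$ be a positive, continuous, totally positive probability density on an open box, with $C(f)<\infty$ and optimal proposals $g_1,\dots,g_d$. Let $\mathcal L_n$ be any longest chain among $n$ independent draws from $f$. Then, in probability,*

$$\frac{|\mathcal L_n|^d}{c_d^d\,n}\to C(f),$$

*and the empirical distribution of the $j$th coordinates of the points of $\mathcal L_n$ converges weakly to $g_j$.*

*Proof.* Put $M_n=c_d(C(f)n)^{1/d}$. A draw from $f$ can be generated so that, with probability $m_i$, it is uniform on the box $R_i$ of (7). Concatenating longest chains from these boxes, and then letting $\varepsilon\downarrow0$ and $K\uparrow D$, shows that $|\mathcal L_n|\ge(1-o_P(1))M_n$.

Next generate the sample by rejection from the optimal envelope. This uses $(C(f)+o_P(1))n$ proposals. Applying the distribution functions of the $g_j$ makes the proposals uniform on $[0,1]^d$ and preserves chains. The longest chain of proposals in a box $Q$ then has size $(|Q|^{1/d}+o_P(1))M_n$. Monotonicity and approximation by a finite grid make the error uniform in $Q$. Taking $Q=[0,1]^d$ proves the first claim.

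Fix $j$ and $s\in(0,1)$, and split the transformed chain according to whether its $j$th coordinate is at most $s$. There is a point $v$ with $v_j=s$ such that the two parts lie in $[0,v]$ and $[v,1]$. Hence

$$1-o_P(1)\le\prod_kv_k^{1/d}+\prod_k(1-v_k)^{1/d}.$$

By the arithmetic–geometric mean inequality, the right side is at most one, with equality only at $v=(s,\dots,s)$. By compactness, $v$ converges in probability to this point. The two parts therefore have sizes at most $(s+o_P(1))M_n$ and $(1-s+o_P(1))M_n$, so the first contains a fraction $s+o_P(1)$ of the chain. □

*Remark 3.1.* For a symmetric totally positive bivariate density, $f(x,y)^2\le f(x,x)f(y,y)$. The diagonal is then optimal, and $C(f)=(\int\sqrt{f(t,t)}\,dt)^2$. For a normal law with correlation $\rho\ge0$, this equals $\sqrt{(1+\rho)/(1-\rho)}$.

## 4 OPTIMAL COMPLEXITY FOR ETS DISTRIBUTION

In this section $\nu=0$. Define

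$$\gamma(y)=\Gamma(1+y)e^yy^{-y},\qquad R_k(y)=(y/k)^ke^{k-y}\le1,$$

with $\gamma(0)=1$ and $R_0(y)=e^{-y}$. The standard digamma bounds $0<\psi(1+y)-\ln y<1/(2y)$ show that $\gamma(y)$ increases and $\gamma(y)/\sqrt y$ decreases. Let $\mathcal Z_m$ be the law on $(0,\pi)$ with density proportional to $B^{-m}$. This is the Zolotarev distribution, for which Devroye [2009] gives a uniformly fast generator.

**ALGORITHM 4.1:** SR Scheme for the ETS Distribution

(1) **if** ($\alpha\ge1/4$ or $\Lambda\le\ln2$) {
(2) **set** $m=\Lambda$ if $\alpha\ge1/4$, and $m=0$ otherwise
(3) **repeat** {**sample** $U\sim\mathcal Z_m$, $Z\sim\Gamma(1+\beta m,1)$, $W\sim\mathcal U(0,1)$; solve Equation (3) for $X$}
(4) **until** $W\le R_{\alpha m}(X)$
(5) } **else** {
(6) **set** $m=1$ if $\Lambda\le2\ln2$, and $m=\Lambda$ otherwise
(7) **repeat** {**sample** $U\sim\mathcal Z_m$, $X\sim\Gamma(\alpha m,1)$, $W\sim\mathcal U(0,1)$; solve Equation (3) for $Z$}
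(8) **until** $W\le R_{1+\beta m}(Z)$
(9) } **return** $X/\lambda$

*Proof.* By (3), the proposal density times the acceptance probability is proportional to $f_Z$ in the first branch and to $f_X$ in the second. So the output is exact. Using (1), the complexities of the two branches are

$$A_Z(m)=\frac{e^\Lambda\Lambda^{-m}\Gamma(1+m)}{\gamma(\alpha m)},\qquad A_X(m)=\frac{e^\Lambda\Lambda^{-m}\Gamma(1+m)}{\gamma(1+\beta m)}\Big(1+\frac1{\beta m}\Big). \tag{8}$$

□

**Theorem 4.1.** *Algorithm 4.1 has complexity at most $2$, and for the ETS family*

$$\frac98<\sup_{\alpha\in(0,1),\ \lambda>0}C_*\le2 .$$

*Proof.* The monotonicity properties of $\gamma$ give, for all parameters,

$$A_Z(\Lambda)=\frac{\gamma(\Lambda)}{\gamma(\alpha\Lambda)}\le\frac1{\sqrt\alpha},\qquad A_X(\Lambda)=\frac{\gamma(\Lambda)}{\gamma(1+\beta\Lambda)}\Big(1+\frac1{\beta\Lambda}\Big)\le\frac1{\sqrt\beta}\Big(1+\frac1{\beta\Lambda}\Big). \tag{9}$$

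Together with $A_Z(0)=e^\Lambda$, this settles the first branch. In the second branch $\beta>3/4$, and there are three cases.

- If $\ln2<\Lambda\le2\ln2$, convexity gives $e^\Lambda/\Lambda\le2/\ln2$. Since $\gamma(7/4)>3.4$, we get $A_X(1)<(2/\ln2)(7/3)/3.4<2$.
- If $2\ln2<\Lambda\le4$, then $\beta\Lambda>1$ and $1+\beta\Lambda\ge\Lambda$, so $A_X(\Lambda)<2$.
- If $\Lambda>4$, then (9) gives $A_X(\Lambda)\le(4/3)^{3/2}<2$.

For the lower bound, take $\alpha=1/2$ and $\Lambda=2$, and put $t=\tan(u/2)$. Then (3) reads $xz=1+t^2$. With $k_0=2e^2/\pi$, the densities of $(X,t)$ and $(Z,t)$ are

$$k_0\,x^{-2}e^{-x-(1+t^2)/x}\qquad\text{and}\qquad\frac{k_0}{1+t^2}\,e^{-z-(1+t^2)/z}.$$

Apply Theorem 3.2 along the path $t=3x/4$. This gives $C_X\ge3k_0K_0(5/4)^2>1.24$, where $K_0$ is the modified Bessel function.

Along $t=z^{3/2}/5$, the substitution $z=e^s$ gives $C_Z\ge0.3\,k_0(\int_{\mathbb R}F)^2$, where

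$$\ln F(s)=\frac{5s}4-\frac12\ln\Big(1+\frac{e^{3s}}{25}\Big)-\cosh s-\frac{e^{2s}}{50}.$$

Since $\ln F$ is concave,

$$\int_{\mathbb R}F\ge\frac14\sum_{k=-8}^{9}\sqrt{F(k/4)\,F((k+1)/4)}>0.894 .$$

Hence $C_Z>1.127$. □

For large tilting, the optimum can be found to first order. Let $\Phi$ be the standard normal distribution function, and set

$$\kappa=\frac12\int_0^1\Phi^{-1}(p)\Big[\Phi^{-1}\Big(\frac{1+p}2\Big)\Big]^2dp\approx0.59 .$$

**Theorem 4.2.** *For the ETS family with fixed $\alpha$, as $\lambda\to\infty$,*

$$C_X=1+(\kappa+o(1))\sqrt{\frac{\alpha}{\beta\Lambda}},\qquad C_Z=1+(\kappa+o(1))\sqrt{\frac{\beta}{\alpha\Lambda}}.$$

*Proof.* Let $(a,y)=(\alpha,x)$ in the first case and $(a,y)=(\beta,z)$ in the second. Put $\bar a=1-a$ and $\varepsilon=\sqrt{a/(\bar a\Lambda)}$. Define increasing functions $s(y)$ and $v(u)$ by

$$1-\varepsilon s=\Big(\frac y{a\Lambda}\Big)^{-a/\bar a},\qquad v=\bar a\Lambda\Big[\Big(\frac{B(u)}{B(0)}\Big)^{1/\bar a}-1\Big].$$

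By (3), the other of the variables $x,z$ equals $(\bar a\Lambda+v)(1-\varepsilon s)$. Thus

$$H:=x+z-\Lambda=H_0(s)+v-\varepsilon sv,\qquad H_0(s)=a\Lambda(1-\varepsilon s)^{-\bar a/a}+\bar a\Lambda(1-\varepsilon s)-\Lambda .$$

The function $H_0$ is convex and nonnegative, and it equals $s^2/2+o(1)$ uniformly for $|s|\le\ln\Lambda$. Let $f$ be the density of $(s,u)$, and let $K=\{|s|\le\ln\Lambda,\ v\le\ln^2\Lambda\}$.

Outside $K$ we have $H\ge\frac13\ln^2\Lambda$ for large $\Lambda$, so $f\le e^{-(\ln^2\Lambda)/6}fe^{H/2}$. After halving $x$ and $z$, the measure with density $fe^{H/2}$ is twice the ETS law (2) with parameter $\Lambda/2$. By (9), $C(fe^{H/2})$ is bounded. Hence $C(f\mathbf 1_{K^c})$, and with it $\int_{K^c}f$, decays faster than any power of $\varepsilon$. Subadditivity in Theorem 3.1 gives $C(f)=C(f\mathbf 1_K)+o(\varepsilon)$.

On $K$, the density $f$ is $e^{-H}$ times a Jacobian that depends on one coordinate only and is constant up to a factor $1+o(1)$. Also $v=\alpha\beta\Lambda u^2/2+o(1)$ uniformly on $K$. Therefore

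$$f\mathbf 1_K=c\,h_1(s)h_2(u)\,e^{\varepsilon sv}$$

for a constant $c$ and probability densities $h_1,h_2$. Under these densities, $s$ and $v$ converge in law and in second moment to $N$ and $N^2/2$ respectively, where $N$ is standard normal. Since $sv=O(\ln^3\Lambda)$ and $\int sh_1\to0$, integration gives $c=1+o(\varepsilon)$.

Let $q_1,q_2$ be the quantile functions of $s$ and $v$ under $h_1,h_2$. They converge in $L^2$, so $\int_0^1q_1q_2\to\kappa$. In quantile coordinates, $f\mathbf 1_K$ becomes $c\,e^{\varepsilon q_1(p)q_2(p')}$ on the unit square. The diagonal path gives

$$C(f\mathbf 1_K)\ge c\Big(1+\varepsilon\int_0^1 q_1q_2\Big).$$

For the reverse bound, put $\phi_1(p)=\int_0^pq_2\,dq_1$ and $\phi_2=q_1q_2-\phi_1$. Both are $O(\ln^3\Lambda)$, and

$$\phi_1(p)+\phi_2(p')-q_1(p)q_2(p')=\int_{p'}^p\big(q_2-q_2(p')\big)\,dq_1\ge0 .$$

Hence $C(f\mathbf 1_K)\le c\int e^{\varepsilon\phi_1}\int e^{\varepsilon\phi_2}=1+\kappa\varepsilon+o(\varepsilon)$. □

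## 5 OPTIMAL COMPLEXITY FOR GTS DISTRIBUTION

For the GTS family, the obstruction appears at small $\lambda$. Write $\omega(p)=2^p\,\Gamma(1+p/2)^2/\Gamma(1+p)$.

**Theorem 5.1.** *Fix $\alpha\in(0,1)$ and $\nu=\alpha+p$ with $p>0$. Then*

$$\liminf_{\lambda\to0}C_X\ge\frac{4\alpha^2}{\beta p}\,\frac{\omega(p)}{\gamma(\alpha)},\qquad\liminf_{\lambda\to0}C_Z\ge\frac{4\beta p}{\alpha^2}\,\frac{\omega(\alpha)}{\gamma(p)}. \tag{10}$$

*In particular, for each $\alpha$, both $C_X$ and $C_Z$ are unbounded in $(\lambda,\nu)$. Moreover, the complexity of the GTS algorithm of Qu et al. [2021] tends to infinity as $\lambda\to0$ whenever $\nu>\alpha$.*

*Proof.* Let $\rho$ be the density of $B(U)$ for uniform $U$. The function $1/B$ has a simple zero at $\pi$, so $b^2\rho(b)$ is bounded on $[2B(0),\infty)$ and has a positive limit. Before normalisation, the tilted density of $(\ln X,\ln Z)$ is a constant, independent of $\lambda$, times

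$$\Lambda\,x^pz^\alpha e^{-x-z}\,b^2\rho(b),\qquad b=x^\alpha z^\beta/\Lambda .$$

The part with $b<2B(0)$ has mass $o(\Lambda)$. To see this, choose $\nu'$ with $\alpha<\nu'<\min\{\nu,1/r\}$. On that part, $X^\nu e^{-X}=O(X^{\nu'})=O(\lambda^{\nu'}Z^{-r\nu'})$, and $Z^{-r\nu'}$ is integrable under the untilted law.

By dominated convergence, $(X,Z)$ therefore converges in law to a pair of independent gamma variables $(G_p,G_\alpha)$ with shapes $p$ and $\alpha$.

Replace $U$ by its increasing function $T=\ln(\Lambda B(U))=\alpha\ln X+\beta\ln Z$. Let $h_1,h_2$ be the densities of $\alpha\ln G_p$ and $\beta\ln G_\alpha$. The limit law of $(\alpha\ln X,T)$ has density $h_1(s)h_2(t-s)$. Apply Lemma 2.1, and then Theorem 3.2 along the line on which $t-s$ is the mode of $h_2$. This gives

$$\liminf_{\lambda\to0} C_X\ge\max h_2\cdot\Big(\int\sqrt{h_1}\Big)^2=\frac{\alpha}{\beta\gamma(\alpha)}\cdot\frac{4\alpha\,\omega(p)}p .$$

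Exchanging $h_1$ and $h_2$ gives the bound on $C_Z$. The first bound diverges as $p\to0$, and the second diverges as $p\to\infty$.

Finally, (3) shows that $U\to\pi$ in probability. The published algorithm proposes $U$ from a nonincreasing density, which gives mass at most $\delta/\pi$ to $(\pi-\delta,\pi)$. The lower limit of its complexity is thus at least $\pi/\delta$ for every small $\delta>0$. □

The two bounds in (10) balance near $p=\alpha^2$ when $\alpha$ is small, and their common limit is sharp.

**Theorem 5.2.** *Let $\mathcal D=\{(\alpha,\lambda,\nu):\ 0<\alpha\le1/2,\ \lambda>0,\ \nu\ge\alpha+\alpha^2/\beta^2\}$. Then*

$$\sup_{\mathcal D}C_*=\sup_{\mathcal D}C_X=4 .$$

*Proof.* With $p=\alpha^2/\beta^2$, both bounds in (10) tend to $4$ as $\alpha\to0$. It remains to show that $C_X\le4$ on $\mathcal D$. Note that $r\ge1$ there.

*Step 1: the marginal.* Put $\ell=r^{-1}\ln x$, $\xi=rx$ and $A(u)=(\Lambda B(u))^{1/\beta}$, so that $z=A(u)e^{-\ell}$. Let $e^{\phi}$ be the marginal density of $\ell$, and let $k(u\mid\ell)\propto A(u)e^{-z}$ be the conditional density of $U$. Set

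$$V=z-A(0)e^{-\ell}\ge0,\qquad m=\mathbb E[V\mid\ell],\qquad P=\phi'+\xi .$$

Differentiating (2), and using $r\nu\ge\beta+\alpha/\beta\ge1$, we get

$$\partial_\ell\ln k=V-m,\qquad P=r\nu-1+\mathbb E[Z\mid\ell]\ge m. \tag{11}$$

Simon [2011] proved that $t\mapsto f_\alpha(e^t)$ is log-concave for $\alpha\le1/2$. Since $P$ is the $\ell$-derivative of $\ln[x^{\nu+1}f_\alpha(x/\lambda)]$, it is nonincreasing. Its limit at infinity is $r(\nu-\alpha)\ge1/r$.

Hence $\phi$ is concave and has a unique mode $\ell_0$, at which $P=\xi=:\xi_0\ge1/r$. Define

$$w=e^{(\phi-\phi(\ell_0))/2}\le1,\qquad c=\frac{w'}w=\frac{P-\xi}2,\qquad b=\min\{\xi_0,1\}\ge\frac1r,\qquad\eta=b\,e^{r(\ell-\ell_0)}.$$

*Step 2: the envelope.* The joint density is $w^2k/\int w^2$, and

$$w(\ell)^2k(u\mid\ell)\le w(\ell)\,\sup_{\ell'}w(\ell')k(u\mid\ell').$$

By Fatou's lemma, $\liminf_{\ell\to-\infty}wk=0$ for almost every $u$. The supremum is therefore at most $\int(\partial_\ell(wk))_+\,d\ell$. Concavity of $\phi$ gives $w(\ell_0+2t)\le w(\ell_0+t)^2$, so $\int w\le2\int w^2$. Integrating the envelope and using (11),

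$$C_X\le2\int wN\,d\ell,\qquad N(\ell)=\mathbb E[(V-m+c)_+\mid\ell]. \tag{12}$$

*Step 3: a bound on $N$.* The conditional density of $V$ is proportional to $e^{-V}/(\ln A)'(u)$, and $(\ln A)'$ is increasing. So $V$ is stochastically smaller than a standard exponential variable, which gives $m\le1$. For the same reason, its size-biased version $V^*$ is stochastically smaller than a $\Gamma(2,1)$ variable. For $t\ge0$,

$$\mathbb E[(V-t)_+\mid\ell]=m\,\mathbb E\Big(1-\frac t{V^*}\Big)_+\le m\int_t^\infty(v-t)e^{-v}dv=me^{-t}.$$

Let $h(m,c)=me^{c-m}$ for $c\le m$, and $h(m,c)=c$ otherwise. We have shown that $N\le h(m,c)$. For $0<m\le1$, the function $h$ is nondecreasing in $m$, and $0\le\partial_ch\le1$. By (11),

$$N\le h(P\wedge1,c). \tag{13}$$

*Step 4: right of the mode.* Let $\ell\ge\ell_0$, so that $c\le0$. If $\xi_0\le1$, then $P\le b$ and $\xi=\eta$, and (13) gives

$$N\le Pe^{-(P+\eta)/2}\le be^{-(b+\eta)/2}.$$

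If $\xi_0>1$, then $b=1$ and $2c\le\xi_0-\xi\le1-\eta$, so $N\le e^{c-1}$ gives the same final bound. Using $\int_y^\infty e^{-t}t^{-1}dt\le e^{-y}\ln(1+1/y)$ [Abramowitz and Stegun 1964, 5.1.20],

$$\int_{\ell_0}^\infty wN\,d\ell\le\frac br\,e^{-b}\ln\Big(1+\frac2b\Big). \tag{14}$$

*Step 5: left of the mode.* Let $\ell\le\ell_0$. Then $\eta\le b$ and $2c\ge\xi_0-\xi\ge b-\eta$. Moreover $P\wedge1=(2c+\eta)\wedge1$. Indeed, $P=2c+\eta$ if $\xi_0\le1$, and both quantities are at least one otherwise.

For fixed $\eta$, consider $\Psi(t)=h((2t+\eta)\wedge1,t)$ on $t\ge t_0=(b-\eta)/2$. By convexity in $\eta\in[0,b]$,

$$\Psi(t_0)=be^{-(b+\eta)/2}\le2t_0e^{-b/2}+\eta e^{-b}.$$

While $2t+\eta<1$, we have $\Psi(t)=(2t+\eta)e^{-t-\eta}$, so $\Psi'\le2e^{-t-\eta}\le2e^{-b/2}$. Afterwards $\Psi'\le1\le2e^{-b/2}$. Thus $N\le\Psi(c)\le2ce^{-b/2}+\eta e^{-b}$. Since $wc=w'$,

$$\int_{-\infty}^{\ell_0}wN\,d\ell\le2e^{-b/2}+\frac br\,e^{-b}. \tag{15}$$

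*Step 6: the constant.* Because $1/r\le b$, the right sides of (14) and (15) sum to at most $2$ provided that

$$b+b\ln\Big(1+\frac2b\Big)\le\frac{2(e^b-e^{b/2})}b,\qquad 0<b\le1. \tag{16}$$

The left side of (16) is concave, and its tangent at $b=1$ bounds it by $2/3+1.432\,b$. By the power series and $b^3\ge2b^2-b$, the right side is at least

$$1+\frac34b+\frac7{24}b^2+\frac5{64}b^3\ \ge\ 1+\frac{43}{64}b+\frac{43}{96}b^2 .$$

The difference between the two sides is therefore at least $1/3-0.761\,b+0.447\,b^2$, which has negative discriminant. So (16) holds, and (12) gives $C_X\le4$. □

*Remark 5.1.* The region $\mathcal D$ contains every parameter choice with $\alpha\le1/2$ in Tables 3 and 4 of Qu et al. [2021]. The envelope of Step 2 involves $f_\alpha$. Its role is to show that the lower bound cannot be raised on $\mathcal D$, and we do not propose it as a practical generator.

## 6 COMPARISON AND CONCLUSION

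Table 1 sets the published complexities against the optimal ones. All entries count iterations of the main rejection loop, and we make no claim about running times.

Table 1. Published and Optimal Complexity of SR with Independent Proposals

| Setting | Qu et al. [2021] | Optimum $C_*$ |
|---|---|---|
| ETS, worst case | at most $4.2154$ | between $9/8$ and $2$ |
| ETS, fixed $\alpha$, $\lambda\to\infty$ | tends to $\min\{\alpha^{-1/2},\beta^{-1/2}\}$ | $1+(\kappa+o(1))\sqrt{\min\{r,1/r\}/\Lambda}$ |
| GTS, worst case on $\mathcal D$ | unbounded | exactly $4$ |
| GTS, worst case overall | unbounded | at least $4$ |

For every choice of parameters, the best complexity in either coordinate system is the square of a path functional, and when it is finite the best proposals can be read off from a longest chain. Two questions remain open. We have not found the exact worst case for the ETS family. We also do not know whether $C_*\le4$ holds for GTS parameters outside $\mathcal D$.
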